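\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\bb}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\bt}{\mathbf t}
\newcommand{\bv}{\mathbf v}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Asymptotics of spectral covariance for stable linear random fields with product filters in any dimension\footnote{\textit{Short title:} spectral covariance in any dimension. \textit{MSC subject classifications.} Primary 60G60, secondary 60E07.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
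\maketitle

\begin{abstract}
We study the spectral covariance $\rho(X_{\mathbf 0},X_\bk)$ of a linear random field on $\ZZ^d$ with symmetric $\al$-stable innovations and filter $c_\bj=w(\bj)\prod_l j_l^{-\bb_l}$. Here $\bb_l>1/\al$, and the weight $w$ is continuous and nowhere zero on $(\NN\cup\{\infty\})^d$. Damarackas and Paulauskas found the asymptotics for $d=2$, except at some critical exponents. We prove two limit formulas with explicit constants. Together they cover every dimension, all exponents and, after passing to a subsequence, every sequence of lags tending to infinity. The logarithmic factors are volumes of sections and truncations of a box. The results also hold for the codifference if $w>0$. The limit formulas extend to regularly varying factors, provided that at certain exceptional exponents the slowly varying parts are almost increasing.
\end{abstract}

\section{Introduction}

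This paper takes up the problem studied by Damarackas and Paulauskas in \cite{DP16}: how fast does the spectral covariance of a linear random field with infinite variance decay? They treated fields on the plane. We treat the same class of filters in an arbitrary dimension.

We begin with the definitions. A symmetric $\al$-stable ($S\al S$) vector $(Y_1,Y_2)$, $0<\al\le2$, has a finite symmetric spectral measure $\Gamma$ on the unit circle such that
\[
\mathbb E\exp\{{\rm i}(t_1Y_1+t_2Y_2)\}=\exp\Big\{-\int|t_1u_1+t_2u_2|^\al\,\Gamma({\rm d}\mathbf u)\Big\}.
\]
Its spectral covariance is
\[
\rho(Y_1,Y_2)=\int u_1u_2\,\Gamma({\rm d}\mathbf u).
\]
For $\al=2$ this is half of the covariance, whichever $\Gamma$ is chosen. The notion is due to Paulauskas \cite{P76} and was developed in \cite{P13,DP14}. Write $x\sg a=|x|^a\operatorname{sgn}x$. Replacing $u_1u_2$ by $|u_1|^\al+|u_2|^\al-|u_1-u_2|^\al$ gives the codifference \cite{ST}, and replacing it by $(u_1u_2)\sg{\al/2}$ gives the $\al$-spectral covariance of \cite{DP17}.

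Let $\NN=\{1,2,\dots\}$, and let $\varepsilon_\bk$ be i.i.d.\ with characteristic function $e^{-|t|^\al}$. We consider the field
\begin{equation}\label{field}
X_\bk=\sum_{\bj\in\NN^d}c_\bj\,\varepsilon_{\bk-\bj},\quad\bk\in\ZZ^d,\qquad\text{with}\quad c_\bj=w(\bj)\prod_{l=1}^df_l(j_l),
\end{equation}
and put $\rho(\bk)=\rho(X_{\mathbf 0},X_\bk)$. The weight $w$ is nowhere zero and has nonzero limits at infinity. The main example is the \emph{power filter}, $f_l(x)=x^{-\bb_l}$ with $\bb_l>1/\al$.

For $d=1$ the asymptotics of the codifference were studied by Kokoszka and Taqqu \cite{KT}, and those of $\rho$ in \cite{P13,DP14}. For $d=2$ and power filters, the order of $\rho(n,m)$ as $n,m\to\infty$ is given in \cite{P13}. The closest earlier work is \cite{DP16}. It gives exact limits for $\rho(n,m)$ in six ranges of parameters and for $\rho(n,-m)$ in nine. Six of those nine split further, according to the limit of $m^{-\bb_2}/n^{-\bb_1}$. For $\al<2$, three critical families of exponents are left out, and $d>2$ is set aside because the number of cases grows quickly. The theory was continued in \cite{DP17} and in the thesis \cite{D17}, which also study the $\al$-spectral covariance of linear fields. That quantity is simpler in the present setting: for $w\equiv1$ it is a product of $d$ one-dimensional sums, while the spectral covariance with $\al<2$ is not. We know of no earlier determination of the asymptotics of $\rho$ with $\al<2$ for $d\ge3$, or in the three critical families.

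Our results extend those of \cite{DP16} in three ways.
\begin{itemize}
\item For power filters we cover all $d$, all $0<\al\le2$, all $\bb_l>1/\al$ and all orthants. The coordinates of the lag may grow at any rates, and some may stay fixed. Every sequence of lags tending to infinity has a subsequence to which one of two formulas applies.
\item For $d=2$ we settle the three critical families. The normalization there contains $\min(\bb_1\ln n,\bb_2\ln m)$ or a piecewise quadratic function of $\ln n$ and $\ln m$.
\item The limit formulas hold for a class of dependence measures, which includes the codifference when $w>0$. They also hold for regularly varying $f_l$, under a monotonicity condition that is needed only at exceptional exponents.
\end{itemize}
The proof uses an exponential change of weights, the device familiar from Cram\'er's theory of large deviations. Its one parameter is chosen according to the lag, and this choice replaces the list of cases.

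Section 2 contains two theorems and their consequences. The first theorem gives the limits, and the second evaluates the one normalizing factor that is defined by an integral. They are proved in Sections 3 and 4.

\section{Asymptotics of spectral covariance $\rho(\bk)$}

Let $x_\pm=\max(\pm x,0)$, applied to vectors coordinatewise. An innovation that enters $(X_{\mathbf 0},X_\bk)$ with a coefficient vector $\mathbf a\ne\mathbf 0$ puts mass $\|\mathbf a\|^\al/2$ at each of the points $\pm\mathbf a/\|\mathbf a\|$. Hence, as in \cite{P13,DP16},
\begin{equation}\label{rho}
\rho(\bk)=\sum_{\bj\in\NN^d}V(c_{\bj+\bk_-},c_{\bj+\bk_+}),
\end{equation}
where $V(x,y)=xy(x^2+y^2)^{\al/2-1}$. We study the sum \eqref{rho} for any kernel of the form
\begin{equation}\label{V}
V(x,y)=(xy)\sg{\al/2}\ph(\ln|x/y|),\qquad xy\ne0.
\end{equation}
The following conditions are assumed throughout.
\begin{enumerate}[label=(A\arabic*)]
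\item Each $f_l:[1,\infty)\to(0,1]$ is continuously differentiable and $f_l(1)=1$. The function $b_l(x)=-xf_l'(x)/f_l(x)$ is positive and has a finite limit $\bb_l>1/\al$ as $x\to\infty$.
\item The weight $w$ is a real, continuous, nowhere vanishing function on the compact space $(\NN\cup\{\infty\})^d$, and $w(\infty,\dots,\infty)=1$.
\item The function $\ph$ is positive and continuous. Either $e^{\kappa|u|}\ph(u)\to A$ as $|u|\to\infty$, for some $\kappa,A\in(0,\infty)$, or $\ph\equiv A$, in which case we put $\kappa=0$.
\end{enumerate}
We write $\ell_l(x)=x^{\bb_l}f_l(x)$ for the slowly varying part of $f_l$. By Karamata's representation \cite{BGT}, every regularly varying function of index $-\bb_l$ is asymptotically equal to a function as in (A1), and the ratio can be absorbed in $w$. The filters of \cite{DP16} satisfy (A1) and (A2) after the indices are shifted by one. Condition (A3) holds for
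\begin{itemize}
\item the spectral covariance, with $\ph(u)=(2\cosh u)^{-\kappa}$, $\kappa=1-\al/2$ and $A=1$;
\item the codifference when $w>0$, with $\kappa=\min(1,\al)-\al/2$, and $A=1$, $2$ or $\al$ according as $\al<1$, $\al=1$ or $\al>1$;
\item the $\al$-spectral covariance, with $\ph\equiv1$.
\end{itemize}
For $|\theta|\le\kappa$ the function $\ph_\theta(u)=e^{\theta u}\ph(u)$ is bounded, and
\begin{equation}\label{tilt}
V(x,y)=x\sg{\al/2-\theta}\,y\sg{\al/2+\theta}\,\ph_\theta(\ln|x/y|).
\end{equation}
For $|\theta|<\kappa$ put $\widehat\ph(\theta)=\int_\RR\ph_\theta(u)\dd u$. For the spectral covariance the substitution $t=e^{2u}$ gives
\[
\widehat\ph(\theta)=\frac12\,{\rm B}\Big(\frac{\kappa+\theta}2,\frac{\kappa-\theta}2\Big),
\]
where B is the beta function.

\medskip
\noindent\textbf{The lags.} All limits are taken along a sequence of lags $\bk$ for which $\{1,\dots,d\}$ splits into sets $I_+,I_-,I_0$, with $k_l\to\pm\infty$ for $l\in I_\pm$ and $k_l$ constant for $l\in I_0$. The set $I=I_+\cup I_-$ is nonempty. ``For large $\bk$'' means from some term of the sequence on. Let $n_l=|k_l|$. Let $s_l=1$ if $k_l\ge0$ and $s_l=-1$ otherwise; we may assume that these signs are constant. For $l\in I$ put
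\[
L_l=-\ln f_l(n_l),\qquad \tau_l=s_l\Big(\frac\al2-\frac1{\bb_l}\Big).
\]
For a power filter $L_l=\bb_l\ln n_l$. Given $\theta\in[-\kappa,\kappa]$, put $p_l=\al/2-s_l\theta$ and $q_l=\al/2+s_l\theta$ for all $l$, and
\[
D=\{l\in I:\bb_lp_l>1\},\quad K=\{l\in I:\bb_lp_l=1\},\quad E=\{l\in I:\bb_lp_l<1\},\quad \La=\sum_{l\in D}s_lL_l .
\]
Since $\bb_lp_l-1=\bb_ls_l(\tau_l-\theta)$, we have $K=\{l\in I:\tau_l=\theta\}$. For the right choice of $\theta$, the main contribution to \eqref{rho} comes from $j_l$ bounded for $l\in D$, of order $n_l$ for $l\in E$, and between these scales for $l\in K$.

To choose $\theta$, let $-\kappa=\theta_0<\dots<\theta_\nu=\kappa$ be the distinct points of $\{-\kappa,\kappa\}\cup\{\tau_l:l\in I,\ |\tau_l|<\kappa\}$. If $\kappa=0$, then $\nu=0$. For $1\le i\le\nu$ and $\theta\in(\theta_{i-1},\theta_i)$ the set $K$ is empty, $D$ and $E$ depend only on $i$, and $\La$ equals
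\[
\La_i:=\sum_{l\in I_+}L_l-\sum_{l\in I:\ \tau_l<\theta_i}L_l .
\]
Put also $\La_0=+\infty$ and $\La_{\nu+1}=-\infty$.

The limits involve the traces of the filter at infinity. For $G\subset\{1,\dots,d\}$ let $c^G(\bj)=w(\bj^G)\prod_{l\in G}f_l(j_l)$, where $\bj^G$ has coordinates $j_l$ for $l\in G$ and $\infty$ elsewhere. For $\bj\in\NN^{D\cup I_0}$ and $\bt\in(0,\infty)^E$ put
\[
c^-_\bj=c^{(D\cap I_+)\cup I_0}(\bj+\bk_-),\qquad c^+_\bj=c^{(D\cap I_-)\cup I_0}(\bj+\bk_+),\qquad \pi^\pm(\bt)=\prod_{l\in E}\big(t_l+(s_l)_\pm\big)^{-\bb_l}.
\]
These quantities are constant along the sequence of lags. Empty products equal 1, and a sum or integral over an empty set of variables is its single term.

\begin{teo}\label{t1}
Let $d\ge1$ and $0<\al\le2$. Let $\rho$ be given by \eqref{field}--\eqref{V}, and assume (A1)--(A3).
\begin{enumerate}
\item If $\La_i\to\lambda\in\RR$ for some $1\le i\le\nu$, take any $\theta\in(\theta_{i-1},\theta_i)$. Then
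\begin{equation}\label{bal}
\frac{\rho(\bk)}{\prod_{l\in D}f_l(n_l)^{\al/2}\prod_{l\in E}n_lf_l(n_l)^\al}\to
\sum_{\bj\in\NN^{D\cup I_0}}\int_{(0,\infty)^E}V\big(e^{\lambda/2}c^-_\bj\pi^-(\bt),\,e^{-\lambda/2}c^+_\bj\pi^+(\bt)\big)\dd\bt .
\end{equation}
\item If $\La_i\to+\infty$ and $\La_{i+1}\to-\infty$ for some $0\le i\le\nu$, take $\theta=\theta_i$. When $|K|\ge2$ or $|\theta|=\kappa$, assume also that the functions $\ell_l$, $l\in K$, are almost increasing:
\begin{equation}\tag{M}\label{M}
\inf_{1\le x\le x'}\ell_l(x')/\ell_l(x)>0,\qquad l\in K.
\end{equation}
Then
\begin{equation}\label{unbal}
\frac{\rho(\bk)}{N_\theta J}\to\prod_{l\in E}{\rm B}(1-\bb_lp_l,\,\al\bb_l-1)\sum_{\bj\in\NN^{D\cup I_0}}(c^-_\bj)\sg{\al/2-\theta}(c^+_\bj)\sg{\al/2+\theta},
\end{equation}
where
\begin{gather*}
N_\theta=\prod_{l\in D\cup K}f_l(n_l)^{q_l}\prod_{l\in E}n_lf_l(n_l)^\al,\\
J=\int_{\prod_{l\in K}[1,n_l]}\ph_\theta\Big(\La+\sum_{l\in K}s_l\ln\frac{f_l(x_l)}{f_l(n_l)}\Big)\prod_{l\in K}f_l(x_l)^{1/\bb_l}\dd x_l .
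\end{gather*}
\end{enumerate}
Both limits are finite, and they are positive if $w>0$.
\end{teo}

The two cases are exhaustive up to subsequences. From any sequence with $\|\bk\|\to\infty$ we can extract one of the type described above along which every $\La_i$ converges in $[-\infty,\infty]$. If no limit is finite, the largest $i$ with $\La_i\to+\infty$ gives the second case. Condition \eqref{M} always holds for power filters. It is void for all filters if the $d+1$ numbers $|\al/2-1/\bb_l|$ and $\kappa$ are distinct.

To evaluate $J$, let $r=|K|$. For $r\ge1$ put
\[
Q(R)=\operatorname{vol}\Big\{\mathbf z\in\prod_{l\in K}[0,L_l]:\ \sum_{l\in K}z_l\le R\Big\}=\frac1{r!}\sum_{G\subset K}(-1)^{|G|}\Big(R-\sum_{l\in G}L_l\Big)_+^r .
\]
The second equality is the classical inclusion--exclusion formula for a truncated box.

\begin{teo}\label{t2}
In the second case of Theorem \ref{t1} the following statements hold.
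\begin{enumerate}
\item If $K=\emptyset$, then $J\to A$.
\item If $K=\{l\}$ and $|\theta|<\kappa$, then
\[
J\sim\widehat\ph(\theta)\,\bb_l^{-1}\,\ell_l(x^*)^{1/\bb_l},\qquad\text{where}\quad f_l(x^*)=f_l(n_l)e^{-s_l\La}.
\]
\item If $K\ne\emptyset$ and $f_l(x)=x^{-\bb_l}$ for $l\in K$, then
\[
J\prod_{l\in K}\bb_l\sim
\begin{cases}
\widehat\ph(\theta)\,Q'(\La_i)&\text{if }|\theta|<\kappa,\\
A\,Q(\La_\nu)&\text{if }\theta=\kappa>0,\\
A\,Q(-\La_1)&\text{if }\theta=-\kappa<0,\\
A\prod_{l\in K}L_l&\text{if }\kappa=0.
\end{cases}
\]
\end{enumerate}
\end{teo}

Up to interchanging the coordinates, the next statement covers exactly those parameters with $\al<2$ that are absent from \cite[Theorem 2]{DP16}.

\begin{cor}\label{c1}
Let $\rho$ be the spectral covariance of a planar field with a power filter satisfying (A2). Let $n,m\to\infty$ in any manner, and put $L_1=\bb_1\ln n$, $L_2=\bb_2\ln m$.
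\begin{enumerate}
\item If $0<\al<2$, $\bb_1,\bb_2>1$ and $1/\bb_1+1/\bb_2=\al$, then
\[
\frac{\rho(n,-m)}{n^{1-\al\bb_1}m^{1-\al\bb_2}\min(L_1,L_2)}\to\frac1{2\bb_1\bb_2}\,{\rm B}\Big(\frac{\bb_1-1}{2\bb_1},\frac{\bb_2-1}{2\bb_2}\Big).
\]
\item If $1<\al<2$, $\bb_1=1/(\al-1)$ and $\bb_2=1$, then
\[
\frac{\rho(n,-m)}{n^{-\bb_1}m^{1-\al}\big(L_1^2-(L_1-L_2)_+^2\big)}\to\frac{\al-1}2 .
\]
\item If $1<\al<2$, $\bb_1>1/(\al-1)$ and $\bb_2=1$, then
\[
\frac{\rho(n,-m)}{n^{-\bb_1}m^{1-\al}\min(L_1,L_2)}\to\sum_{j=1}^\infty w(j,\infty)\sg{\al-1}j^{-\bb_1(\al-1)} .
\]
\end{enumerate}
\end{cor}

The following example shows the dependence on the orthant in higher dimensions.

\begin{cor}\label{c2}
Let $0<\al<2$, and let $\rho$ be the spectral covariance for a power filter satisfying (A2) with all $\bb_l=2/\al$. Suppose that $a$ coordinates of $\bk$ equal $n$ and the other $d-a$ equal $-n$, where $1\le a\le d-1$. Then, as $n\to\infty$,
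\[
\frac{\rho(\bk)}{n^{-d}(\ln n)^{d-1}}\to\frac{\al}{4\,(d-1)!}\,{\rm B}\Big(\frac{2-\al}4,\frac{2-\al}4\Big)\sum_{j=0}^a(-1)^j\binom dj(a-j)^{d-1}.
\]
The last sum is an Eulerian number. For $a=0$ or $a=d$, in contrast, $n^d\rho(\bk)$ has a finite positive limit.
\end{cor}

We close the section with three remarks.

For power filters $\ln N_\theta$ is continuous in $\theta$ and has slope $-\La_i$ on $(\theta_{i-1},\theta_i)$. So the $\theta$ used in Theorem \ref{t1} minimizes $N_\theta$, up to a bounded factor.

For $\bk=(n,-m)$ each $\La_i$ with $1\le i\le\nu$ is one of $0$, $L_1$, $-L_2$ and $L_1-L_2$. For power filters the last equals $\ln(m^{-\bb_2}/n^{-\bb_1})$, which explains the subcases in \cite[Theorem 2]{DP16}. In case 6(b) of that theorem, \eqref{bal} shows that the factor printed as $c^2$ should be $c$.

Condition \eqref{M} cannot simply be deleted. Take the spectral covariance with $d=1$, $1<\al<2$, $\bb_1=1/(\al-1)$ and $\sum_jf_1(j)^{\al-1}<\infty$. By dominated convergence $\rho(n)/f_1(n)\to\sum_jc_j\sg{\al-1}$. This limit depends on $w(1)$, while $N_\theta J$ and the right side of \eqref{unbal} do not. We do not treat the exceptional exponents when \eqref{M} fails.

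\section{Proof of Theorem \ref{t1}}

We first write $\rho(\bk)/N_\theta$ as an integral over the coordinates outside $K$. This is enough for the first case. The second case needs, in addition, a uniform estimate of the sum over the coordinates in $K$. Constants $C$ may change from line to line and never depend on $\bk$.

By (A1), $b_l$ is bounded away from $0$ and $\infty$. The derivative of $\ln\ell_l$ with respect to $\ln x$ is $\bb_l-b_l(x)$, which is bounded and tends to zero. Hence $\ell_l$ is slowly varying, and for every $\ep>0$ and all $x,x'\ge1$ we have the Potter bounds (cf.\ \cite{BGT})
\begin{equation}\label{potter}
C^{-1}\Big|\ln\frac{x'}x\Big|\le\Big|\ln\frac{f_l(x')}{f_l(x)}\Big|\le C\Big|\ln\frac{x'}x\Big|,\qquad
\frac{\ell_l(x')}{\ell_l(x)}\le C_\ep\max\Big(\frac{x'}x,\frac x{x'}\Big)^\ep .
\end{equation}

\begin{lem}\label{l1}
Let $f$ satisfy (A1) with exponent $\bb$, and let $p,q$ be real numbers with $p+q=\al$.
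\begin{enumerate}[label=(\alph*)]
\item For fixed $n\ge0$ the sequence $f(j)^pf(j+n)^q$ is summable in $j$.
\item If $\bb p>1$, then $\sup_{n\in\NN}f(j)^p\big(f(j+n)/f(n)\big)^q$ is summable in $j$.
\item If $\bb p<1$, then $\sup_{n\in\NN}\big(f(\lceil nt\rceil)/f(n)\big)^p\big(f(\lceil nt\rceil+n)/f(n)\big)^q$ is integrable over $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a) the terms are at most $Cf(j)^\al$, and $\al\bb>1$.

In (b), if $q\ge0$, the supremum is at most $f(j)^p$. If $q<0$, then \eqref{potter} bounds the expression by $Cj^{-\bb p+\ep}(1+j/n)^{-\bb q+\ep}\le Cj^{-\al\bb+2\ep}$. Take $\ep$ small.

In (c), put $t'=\lceil nt\rceil/n\ge t$. By \eqref{potter} the expression is at most
\[
C(t')^{-\bb p}(1+t')^{-\bb q}\max(t',1/t')^\ep .
\]
For $t\le1$ we have $t'\le1$, and this is at most $Ct^{-(\bb p)_+-\ep}$. For $t>1$ and small $\ep$ it is at most $Ct^{-\al\bb+\ep}$. Both bounds are integrable on their ranges if $\ep$ is small.
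\end{proof}

Fix $\theta\in[-\kappa,\kappa]$. Let $\xi=\big((j_l)_{l\in D\cup I_0},(t_l)_{l\in E}\big)$, and let ${\rm d}\xi$ be the product of the counting measure on $\NN^{D\cup I_0}$ and the Lebesgue measure on $(0,\infty)^E$. For $l\in E$ put $j_l=\lceil n_lt_l\rceil$. Define
\[
(a_l,a_l')=\begin{cases}
\big(f_l(j_l),\ f_l(j_l+n_l)\big),&l\in I_0,\\
\big(f_l(j_l),\ f_l(j_l+n_l)/f_l(n_l)\big),&l\in D,\\
\big(f_l(j_l)/f_l(n_l),\ f_l(j_l+n_l)/f_l(n_l)\big),&l\in E,
\end{cases}
\]
and
\begin{gather*}
g(\xi)=\prod_{l\notin K}a_l^{p_l}(a_l')^{q_l},\qquad\eta(\xi)=\sum_{l\notin K}s_l\ln\frac{a_l}{a_l'},\\
W=w(\bj+\bk_-)\sg{\al/2-\theta}w(\bj+\bk_+)\sg{\al/2+\theta},\qquad\omega=\ln\Big|\frac{w(\bj+\bk_-)}{w(\bj+\bk_+)}\Big| .
\end{gather*}
Substituting \eqref{tilt} in \eqref{rho} gives the identity
\begin{equation}\label{rep}
\frac{\rho(\bk)}{N_\theta}=\int g(\xi)H(\xi)\dd\xi,
\end{equation}
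where
\[
H(\xi)=\sum_{(j_l)\in\NN^K}W\,\ph_\theta\Big(\La+\eta+\omega+\sum_{l\in K}s_l\ln\frac{f_l(j_l)}{f_l(j_l+n_l)}\Big)\prod_{l\in K}f_l(j_l)^{1/\bb_l}\Big(\frac{f_l(j_l+n_l)}{f_l(n_l)}\Big)^{q_l}.
\]

Multiplying $g$ by $e^{\pm\ep\eta}$ replaces $(p_l,q_l)$ by $(p_l\pm s_l\ep,\,q_l\mp s_l\ep)$. For small $\ep$ this preserves the strict inequalities that define $D$ and $E$. By Lemma \ref{l1} there are $\ep_0>0$ and an integrable function $g^*$, both independent of $\bk$, such that
\begin{equation}\label{dom}
g(\xi)e^{\ep_0|\eta(\xi)|}\le g^*(\xi).
\end{equation}

For fixed $\xi$, the pair $(a_l,a_l')$ tends to $(f_l(j_l),1)$ if $l\in D$, and to $(t_l^{-\bb_l},(1+t_l)^{-\bb_l})$ if $l\in E$. So $g$ and $\eta$ have finite limits $g_\infty$ and $\eta_\infty$. By (A2), $W$ and $\omega$ are uniformly bounded. They have limits $W_\infty$ and $\omega_\infty$ when $\xi$ is fixed and the lag and all $j_l$, $l\in K$, tend to infinity jointly. The coordinates of $\bj+\bk_\mp$ that stay finite are those in $(D\cap I_\pm)\cup I_0$, and therefore
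\begin{equation}\label{lims}
g_\infty W_\infty=\big(c^-_\bj\pi^-(\bt)\big)\sg{\al/2-\theta}\big(c^+_\bj\pi^+(\bt)\big)\sg{\al/2+\theta},\qquad
\eta_\infty+\omega_\infty=\ln\Big|\frac{c^-_\bj\pi^-(\bt)}{c^+_\bj\pi^+(\bt)}\Big| .
\end{equation}

\subsection{The case $\La_i\to\lambda\in\RR$}

Here $K=\emptyset$ and $\La=\La_i$. The function $H=W\ph_\theta(\La+\eta+\omega)$ is uniformly bounded. By \eqref{rep}, \eqref{dom} and dominated convergence,
\[
\frac{\rho(\bk)}{N_\theta}\to\int g_\infty W_\infty\,\ph_\theta(\lambda+\eta_\infty+\omega_\infty)\dd\xi .
\]
By \eqref{lims} and \eqref{tilt}, this limit is $e^{\theta\lambda}$ times the right side of \eqref{bal}. The denominator in \eqref{bal} equals $e^{\theta\La}N_\theta$, so \eqref{bal} follows.

\subsection{The case $\La_i\to+\infty$, $\La_{i+1}\to-\infty$}\label{s32}

Now $\theta=\theta_i$. We shall prove that
\begin{equation}\label{goal}
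H(\xi)/J\to W_\infty\ \text{ for every }\xi,\qquad |H(\xi)|/J\le Ce^{\ep_0|\eta(\xi)|},
\end{equation}
where the inequality holds for large $\bk$, uniformly in $\xi$. Then \eqref{rep} and \eqref{dom} give $\rho(\bk)/(N_\theta J)\to\int g_\infty W_\infty\dd\xi$. This is \eqref{unbal}, by \eqref{lims} and the formula
\[
\int_0^\infty t^{-\bb_lp_l}(1+t)^{-\bb_lq_l}\dd t={\rm B}(1-\bb_lp_l,\,\al\bb_l-1),\qquad l\in E.
\]

For $l\in K$ we use the variable $v=-\ln f_l(x)\in[0,\infty)$. We have
\[
f_l(x)^{1/\bb_l}\dd x=h_l(v)\dd v,\qquad h_l(v)=\ell_l(x)^{1/\bb_l}/b_l(x).
\]
The derivative of $\bb_l^{-1}\ln\ell_l(x)$ with respect to $v$ is $1/b_l(x)-1/\bb_l$, which is bounded and tends to zero. Hence
\begin{equation}\label{h}
\lim_{v\to\infty}\frac{h_l(v+z)}{h_l(v)}=1\ \text{ locally uniformly in }z,\qquad \frac{h_l(v')}{h_l(v)}\le C_\ep e^{\ep|v-v'|}\quad(v,v'\ge0,\ \ep>0).
\end{equation}
Under \eqref{M} the function $h_l$ is also almost increasing. Put
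\[
\Pi=\prod_{l\in K}[0,L_l],\quad\Pi_M=\prod_{l\in K}[M,L_l-M],\quad h(\bv)=\prod_{l\in K}h_l(v_l),\quad S(\bv)=\La+\sum_{l\in K}s_l(L_l-v_l).
\]
For $y\in\RR$ let
\[
J(y)=\int_\Pi\ph_\theta(S(\bv)+y)h(\bv)\dd\bv,
\]
and let $J^M(y)$ be the same integral over $\Pi\setminus\Pi_M$. Thus $J=J(0)$.

The extreme values of $S$ on $\Pi$ are
\[
S_{\max}=\La+\sum_{l\in K\cap I_+}L_l,\qquad S_{\min}=\La-\sum_{l\in K\cap I_-}L_l .
\]
A small decrease of $\theta$ adds $K\cap I_+$ to $D$, and a small increase adds $K\cap I_-$. Therefore
\begin{equation}\label{ends}
S_{\max}=\La_i\to+\infty\ \text{ if }\theta>-\kappa,\qquad S_{\min}=\La_{i+1}\to-\infty\ \text{ if }\theta<\kappa .
\end{equation}

Suppose first that $K=\emptyset$. Then $|\theta|=\kappa$, and either $\ph\equiv A$ or, by \eqref{ends}, $\theta\La\to+\infty$. So $\ph_\theta(\La+y)\to A$ locally uniformly in $y$. Hence $J\to A$ and $H\to AW_\infty$. As $H$ is uniformly bounded, \eqref{goal} holds.

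From now on $r=|K|\ge1$. Let $\psi(u)=e^{\theta u-\kappa|u|}$. By (A3), the ratio $\ph_\theta/\psi$ is bounded away from $0$ and $\infty$, and $\ln\ph_\theta$ is uniformly continuous. Also $\psi(u+z)\le e^{2\kappa|z|}\psi(u)$. The function $\psi$ is nondecreasing on $(-\infty,0]$, and on all of $\RR$ if $\theta=\kappa$. It is nonincreasing on $[0,\infty)$, and on all of $\RR$ if $\theta=-\kappa$.

For $R>0$ let $Y_R$ be the closed interval, possibly unbounded, of those $y$ for which
\[
S_{\min}+y\le-R\ \text{ if }\theta<\kappa,\qquad\text{and}\qquad S_{\max}+y\ge R\ \text{ if }\theta>-\kappa .
\]
By \eqref{ends}, for fixed $R$ it contains any given bounded set when $\bk$ is large. The next lemma shows that the boundary layer of $\Pi$ is negligible, however the sides $L_l$ compare with each other.

\begin{lem}\label{l2}
\begin{enumerate}[label=(\alph*)]
\item For every $M\ge1$ and $\ep>0$ there is $R$ such that, for large $\bk$, $J^M(y)\le\ep J(y)$ for all $y\in Y_R$.
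\item We have $J(y)/J(0)\to1$ for every $y$. For every $\ep>0$ there is $C$ such that, for large $\bk$, $J(y)\le Ce^{\ep|y|}J(0)$ for all $y\in\RR$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We may replace the integrand by $\mu=\psi(S+y)h$. Put $z_l=L_l-v_l$ if $s_l=1$, and $z_l=v_l$ if $s_l=-1$. Then $0\le z_l\le L_l$ and $S=S_{\min}+\sum_lz_l$. The set $\Pi\setminus\Pi_M$ is covered by the $2r$ slabs $\{z_l<M\}$ and $\{z_l>L_l-M\}$. We estimate the integral over $U=\{z_l<M\}$. Slabs of the second kind are handled in the same way, with all directions reversed and $S_{\max}$ in place of $S_{\min}$.

Suppose that \eqref{M} holds. By \eqref{M} and \eqref{h} there is $\gamma\in(0,1]$ with the following property. For every $T\in\NN$ there is $M'\ge TM$ such that, if a coordinate is at distance at least $M'$ from an end of its range and is moved towards that end by at most $TM$, then $h$ is multiplied by a factor at least $\gamma$. Indeed, if the corresponding $v$ increases, this follows from \eqref{M}. If it decreases, it starts from $v\ge M'$, and the first relation in \eqref{h} applies. The constant $\gamma$ does not depend on $T$.

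Fix $T$ and put $R=M+rM'$. Take $\bk$ so large that all sides of $\Pi$ exceed $M+M'$, and let $y\in Y_R$. Split $U$ into $r$ measurable sets $U_{l'}$, $l'\in K$, as follows. On $U_l$ all coordinates other than $z_l$ are less than $M'$. On $U_{l'}$ with $l'\ne l$ we have $z_{l'}\ge M'$. For $\sigma=1,\dots,T$ we translate these sets.

On $U_{l'}$ with $l'\ne l$, increase $z_l$ and decrease $z_{l'}$, each by $\sigma M$. This leaves $S$ unchanged, so $\mu$ is multiplied by at least $\gamma^2$.

On $U_l$, increase only $z_l$ by $\sigma M$. Then $S$ increases, but stays below $S_{\min}+R$. Either $\theta=\kappa$, or $S+y$ stays nonpositive. In both cases $\psi(S+y)$ does not decrease, so $\mu$ is multiplied by at least $\gamma$.

The $T$ translates of each set lie in $\Pi$. They are disjoint, because $\sigma M\le z_l<(\sigma+1)M$ on the $\sigma$th one. Hence
\begin{equation}\label{slab}
\int_U\mu\le\frac r{\gamma^2T}\int_\Pi\mu .
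\end{equation}

If \eqref{M} is not assumed, then $r=1$ and $|\theta|<\kappa$. Take $M'=TM$. Only the second kind of translation occurs. It multiplies $\psi(S+y)$ by at least $e^{(\kappa-|\theta|)\sigma M}$. By \eqref{h}, it multiplies $h$ by at least $\gamma e^{-(\kappa-|\theta|)\sigma M}$, for some $\gamma\in(0,1]$ independent of $T$. So \eqref{slab} holds again. Taking $T$ large proves (a).

(b) Let $|y-y'|\le1$. A shift of one coordinate by $\pm(y-y')$ maps each $\bv\in\Pi_M$ to a point $\bv'\in\Pi$ with $S(\bv')+y'=S(\bv)+y$. If $M$ is large, then $h(\bv')\ge(1-\ep)h(\bv)$ by \eqref{h}. With $R$ from (a), for $y\in Y_R$ and large $\bk$ we get
\[
J(y')\ge(1-\ep)\big(J(y)-J^M(y)\big)\ge(1-\ep)^2J(y).
\]
If $y'\in Y_R$ too, the roles of $y$ and $y'$ can be exchanged. Now move from $0$ to $y$ in steps of length at most one, and rename $\ep$. We find that for every $\ep>0$ there is $R$ such that, for large $\bk$,
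\[
|\ln J(y)-\ln J(0)|\le\ep(|y|+1),\qquad y\in Y_R .
\]
This gives the convergence, and the required bound on $Y_R$.

If $y$ lies to the right of $Y_R$, let $y^*=-R-S_{\min}\in[0,y]$ be the right end of $Y_R$. On $\Pi$ we have $S+y\ge S+y^*\ge-R$, and so $\psi(S+y)\le e^{2\kappa R}\psi(S+y^*)$. Thus $J(y)\le CJ(y^*)\le Ce^{\ep y}J(0)$. Points to the left of $Y_R$ are treated symmetrically.
\end{proof}

It remains to compare the sum $H$ with these integrals. For $l\in K$ write $j_l=\lfloor x_l\rfloor$ with $x_l\in[1,\infty)$, and let $v_l=-\ln f_l(x_l)$. Define $\delta_l$ and $\delta_l'$ by
\[
-\ln f_l(j_l)=v_l+\delta_l,\qquad-\ln f_l(j_l+n_l)=\max(v_l,L_l)+\delta_l' .
\]
The ratios $x_l/j_l$ and $(j_l+n_l)/\max(x_l,n_l)$ lie in $[1,2]$. By \eqref{potter}, $\delta_l$ and $\delta_l'$ are therefore uniformly bounded. On $\Pi_M$ both $x_l$ and $n_l/x_l$ are at least $e^{M/C}$, so there $|\delta_l|+|\delta_l'|\le Ce^{-M/C}$. In this notation $H=\int_{[0,\infty)^K}\Phi(\bv)\dd\bv$, where
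\[
\Phi=W\ph_\theta\Big(\La+\eta+\omega+\sum_{l\in K}s_l\big((L_l-v_l)_++\delta_l'-\delta_l\big)\Big)\prod_{l\in K}h_l(v_l)\,e^{-q_l(v_l-L_l)_+}\,e^{-\delta_l/\bb_l-q_l\delta_l'} .
\]
Uniformly in $\xi$, we have
\[
|\Phi|\le C\psi\Big(\La+\eta+\sum_{l\in K}s_l(L_l-v_l)_+\Big)\prod_{l\in K}h_l(v_l)\,e^{-q_l(v_l-L_l)_+}.
\]
For $l\in K$ the exponent $q_l=\al-1/\bb_l$ is positive. By \eqref{h}, with the other variables fixed, the integral of this bound over $v_l>L_l$ is at most $C$ times its integral over $L_l-1<v_l<L_l$. Apply this to each coordinate that exceeds its $L_l$. For $M\ge1$ and large $\bk$ we obtain
\begin{equation}\label{outer}
\int_{[0,\infty)^K\setminus\Pi_M}|\Phi|\dd\bv\le CJ^M(\eta),\qquad|H|\le CJ(\eta).
\end{equation}
The second bound and Lemma \ref{l2}(b) give the inequality in \eqref{goal}.

Finally, fix $\xi$ and $\ep>0$, and put $y=\eta_\infty+\omega_\infty$. Choose first $M$ and then $\bk$ large. The convergence of $W$, $\omega$ and $\eta$, the bound on $\delta_l,\delta_l'$, and the uniform continuity of $\ln\ph_\theta$ give
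\[
|\Phi-W_\infty\ph_\theta(S+y)h|\le\ep\,\ph_\theta(S+y)h\quad\text{on }\Pi_M .
\]
Since $\eta-y$ is bounded, $J^M(\eta)\le CJ^M(y)$. So \eqref{outer} yields
\[
|H-W_\infty J(y)|\le\ep J(y)+CJ^M(y).
\]
By Lemma \ref{l2}, $J^M(y)/J(y)\to0$ and $J(y)/J\to1$. As $\ep$ is arbitrary, $H/J\to W_\infty$. This proves \eqref{goal}, and with it \eqref{unbal}.

The limits in both cases are finite by \eqref{dom}. If $w>0$, their integrands are positive. Theorem \ref{t1} is proved.

\section{Proof of Theorem \ref{t2}}

The statement for $K=\emptyset$ was proved after \eqref{ends}. We keep the notation of Section \ref{s32}.

\subsection{The case $K=\{l\}$, $|\theta|<\kappa$}

Put $v^*=L_l+s_l\La$, so that $S(v)=s_l(v^*-v)$. By \eqref{ends}, $S$ maps $[0,L_l]$ isometrically onto $[\La_{i+1},\La_i]$. Hence $v^*\to\infty$. In particular, $x^*$ is defined for large $\bk$ by $-\ln f_l(x^*)=v^*$, and $x^*\to\infty$. By \eqref{h} with $\ep<\kappa-|\theta|$ and dominated convergence,
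\[
\frac J{h_l(v^*)}=\int_{\La_{i+1}}^{\La_i}\ph_\theta(u)\,\frac{h_l(v^*-s_lu)}{h_l(v^*)}\dd u\to\widehat\ph(\theta).
\]
The statement follows because $h_l(v^*)\sim\bb_l^{-1}\ell_l(x^*)^{1/\bb_l}$.

\subsection{The case of powers with $|\theta|<\kappa$}

If $f_l(x)=x^{-\bb_l}$, then $h_l\equiv1/\bb_l$. Whenever $\theta>-\kappa$, we have $S=\La_i-\sum_{l\in K}(L_l-z_l)$, and therefore
\begin{equation}\label{conv}
J\prod_{l\in K}\bb_l=\int_\RR\ph_\theta(u)\,Q'(R-u)\dd u,\qquad R=\La_i .
\end{equation}
Let $|\theta|<\kappa$. The support of $Q'$ is $[0,\La_i-\La_{i+1}]$. It contains $[R-\Delta,R+\Delta]$, where $\Delta=\min(\La_i,-\La_{i+1})\to\infty$. If $r=1$, then $Q'=1$ inside its support, and the statement follows from \eqref{conv}.

For $r\ge2$ we use Brunn's theorem (see \cite{G}): for a convex body in $\RR^r$, the $(r-1)$-dimensional volume of its parallel hyperplane sections, raised to the power $1/(r-1)$, is concave on its support. Thus $(Q')^{1/(r-1)}$ is nonnegative and concave on its support. Comparing its values at $R$, $R-u$ and $R\pm\Delta$ gives
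\[
\Big(1-\frac{|u|}\Delta\Big)_+^{r-1}\le\frac{Q'(R-u)}{Q'(R)}\le\Big(1+\frac{|u|}\Delta\Big)^{r-1},\qquad u\in\RR .
\]
The function $\ph_\theta$ decays exponentially in both directions. By dominated convergence, the right side of \eqref{conv} is equivalent to $\widehat\ph(\theta)Q'(R)$.

\subsection{The case of powers with $|\theta|=\kappa$}

If $\kappa=0$, then $\ph_\theta\equiv A$ and the statement is an identity. Let $\theta=\kappa>0$, so that \eqref{conv} holds with $R=\La_\nu\to\infty$. By (A3), for every $\ep>0$,
\[
|\ph_\kappa(u)-A\mathbf 1_{\{u\ge0\}}|\le\ep\mathbf 1_{\{u\ge0\}}+C_\ep e^{-2\kappa|u|}.
\]
Fubini's theorem then gives
\[
\Big|J\prod_{l\in K}\bb_l-AQ(R)\Big|\le\ep Q(R)+2\kappa C_\ep\int_0^\infty e^{-2\kappa u}\big(Q(R+u)-Q(R-u)\big)\dd u .
\]
For $t\ge1$ the map $\mathbf z\mapsto\mathbf z/t$ sends the box into itself, so $Q(tx)\le t^rQ(x)$ for $x\ge0$. Consequently
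\[
0\le\frac{Q(R+u)-Q(R-u)}{Q(R)}\le\Big(1+\frac uR\Big)^r-\Big(1-\frac uR\Big)_+^r,\qquad u\ge0.
\]
The last integral is therefore $o(Q(R))$, which proves the statement for $\theta=\kappa$.

For $\theta=-\kappa<0$ write $S=\La_1+\sum_lz_l$. The same argument applies to the function $\ph(-u)$, with $R=-\La_1$. Theorem \ref{t2} is proved.

\subsection{The cases in Corollaries \ref{c1} and \ref{c2}}

In Corollary \ref{c1} we have $\kappa=1-\al/2$, $\tau_1=\al/2-1/\bb_1$ and $\tau_2=1/\bb_2-\al/2$.

In the first statement $\tau_1=\tau_2=:\theta$, with $\kappa+\theta=1-1/\bb_1>0$ and $\kappa-\theta=1-1/\bb_2>0$. So $\nu=2$, $\La_1=L_1$, $\La_2=-L_2$ and $K=\{1,2\}$. Moreover $Q'(L_1)=\min(L_1,L_2)$ and $N_\theta=n^{1-\al\bb_1}m^{1-\al\bb_2}$.

In the other two statements $\tau_1\ge\tau_2=\kappa$. So $\nu=1$, $\La_1=L_1$, $\theta=\kappa$ and $N_\theta=n^{-\bb_1}m^{1-\al}$. In the second, $K=\{1,2\}$ and $Q(L_1)=\frac12\big(L_1^2-(L_1-L_2)_+^2\big)$. In the third, $D=\{1\}$, $K=\{2\}$ and $Q(L_1)=\min(L_1,L_2)$. In all three statements the limit now follows from \eqref{unbal} and Theorem \ref{t2}.

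In Corollary \ref{c2} all $\tau_l$ are zero, and all $L_l$ equal $L=(2/\al)\ln n$. So $\nu=2$, $\La_1=aL$ and $\La_2=(a-d)L$. For $1\le a\le d-1$ we apply \eqref{unbal} and Theorem \ref{t2} with $\theta=0$, $K=\{1,\dots,d\}$, $N_0=n^{-d}$ and
\[
Q'(aL)=\frac{L^{d-1}}{(d-1)!}\sum_{j=0}^a(-1)^j\binom dj(a-j)^{d-1}.
\]
For $a=0$ or $a=d$, one of $\La_1,\La_2$ is identically zero, and \eqref{bal} applies with $E=\{1,\dots,d\}$ and $c^\pm_\bj=1$.

\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{D17} J. Damarackas, \emph{Spectral covariances and limit theorems for infinite-variance linear processes and fields}, doctoral dissertation, Vilnius University, 2017.

\bibitem{DP14} J. Damarackas and V. Paulauskas, Properties of spectral covariance for linear processes with infinite variance, \emph{Lith. Math. J.} 54 (2014), 252--276.

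\bibitem{DP16} J. Damarackas and V. Paulauskas, Asymptotic of spectral covariance for linear random fields with infinite variance, arXiv:1601.03911, 2016.

\bibitem{DP17} J. Damarackas and V. Paulauskas, Spectral covariance and limit theorems for random fields with infinite variance, \emph{J. Multivariate Anal.} 153 (2017), 156--175.

\bibitem{G} R.~J. Gardner, The Brunn--Minkowski inequality, \emph{Bull. Amer. Math. Soc.} 39 (2002), 355--405.

\bibitem{KT} P.~S. Kokoszka and M.~S. Taqqu, Infinite variance stable moving averages with long memory, \emph{J. Econometrics} 73 (1996), 79--99.

\bibitem{P76} V. Paulauskas, Some remarks on multivariate stable distributions, \emph{J. Multivariate Anal.} 6 (1976), 356--368.

\bibitem{P13} V. Paulauskas, On $\al$-covariance, long, short and negative memories for sequences of random variables with infinite variance, arXiv:1311.0606, 2013.

\bibitem{ST} G. Samorodnitsky and M.~S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.

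\end{thebibliography}

\end{document}
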